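\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{algorithm1}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Fo}{\mathcal{F}_{\mathrm{original}}}
\newcommand{\Fa}{\mathcal{F}_{\mathrm{approx}}}

\title{\bf A Short Proof of the Overapproximation Theorem for Time-Domain Constrained Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of Aangenent et al.\ for linear control under time-domain constraints rests on one theorem: the curve $(\cos\theta\tau,\sin\theta\tau,e^{-\tau})$, $\tau\ge0$, can be enclosed with any vertical accuracy $\varepsilon$ in finitely many basic semialgebraic sets, using time steps of prescribed length below one period. This paper gives a short proof that needs no approximation theorem. The required polynomials are steady-state responses of a first-order filter, and their error is read off from one identity. That identity also shows that the original Fourier series algorithm terminates for every admissible choice made in it. The inner tolerance of that algorithm has to be corrected: we show that the printed value $\varepsilon$ fails for small $\varepsilon$, and that $\varepsilon/2$ always works.
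\end{abstract}

\begin{center}
\small {\bf Keywords}: Constrained control; Semialgebraic sets; Trigonometric polynomials.
\end{center}

\section{Introduction}

Bounds on overshoot or on actuator effort are inequalities that a closed-loop signal must satisfy at all times. When the closed-loop poles are distinct negative rationals, the step response is a polynomial in one decaying exponential. Henrion, Tarbouriech and Ku\v{c}era \cite{HTK} used this to express such bounds as linear matrix inequalities (LMIs). Aangenent, Heemels, van de Molengraft, Henrion and Steinbuch \cite{A} extended the method to complex poles. The response is then a polynomial on a transcendental space curve, and their main result \cite[Theorem~3.2]{A} replaces this curve by an arbitrarily tight semialgebraic enclosure.

The difficulty is to approximate $e^{-\tau}$ by trigonometric polynomials on a prescribed interval, which may be almost a full period long. In \cite{A} the exponential is extended to a continuously differentiable periodic function, and the uniform convergence of its Fourier series is quoted. The usual proof of that fact has two stages. Pointwise convergence comes from the Riemann--Lebesgue lemma, together with the Dirichlet kernel or Chernoff's shortcut \cite{C}. Uniformity then comes from summing the coefficients with Bessel's inequality. We know of no other published proof of the enclosure theorem.

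Other general results could be quoted instead, but they also contain the difficulty. One is the Weierstrass theorem. Another is the geometric convergence of Fourier extensions of analytic functions \cite{H,AH,WCH}, which is proved through orthogonal polynomials and Bernstein ellipses. The recent arcsine--Taylor construction in \cite{BHA} is explicit, but its geometric convergence requires an interval shorter than half a period.

The proof given here uses the fact that $e^{-\tau}$ is the free response of the filter $1/(s+1)$. We drive this filter with a trigonometric polynomial that is at most $1$ on the given interval and very large just before it. The steady-state output is again a trigonometric polynomial. On the interval it equals a large multiple of $e^{-\tau}$ plus a term between $0$ and $1$, and dividing by that multiple finishes the argument. No periodic extension, Fourier coefficient or convergence theorem is involved.

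The input signal is classical. Powers of a shifted cosine appear in Lebesgue's proof of the completeness of the trigonometric system \cite{L}, and ours is, up to a shift and a factor, the kernel of de la Vall\'ee Poussin \cite{VP}. Products of $e^{-t}$ with powers of a trigonometric kernel are used for another purpose in \cite{BP}. The time partition and the shape of the enclosing sets are those of \cite{A}. Our contribution is the filter argument that replaces the analytic part of the proof, together with the correction of one constant.

Section~\ref{sec:review} recalls the construction of \cite{A} and explains the correction. Section~\ref{sec:main} contains the proof. Section~\ref{sec:design} states the consequence for control design, Section~\ref{sec:example} works out an example, and Section~\ref{sec:concl} concludes.

\section{Methodology involving Fourier series}\label{sec:review}

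\subsection{The overapproximation problem}

Fix $\theta>0$ and write
\begin{gather*}
P:=2\pi/\theta,\qquad c(\tau):=(\cos\theta\tau,\sin\theta\tau),\\
\Fo:=\{(c(\tau),e^{-\tau})\mid\tau\ge0\}\subset\R^3 .
\end{gather*}
Let $\Tr_K$ be the real span of $\cos k\theta\tau$ and $\sin k\theta\tau$, $0\le k\le K$. This space is invariant under translation and reflection of $\tau$. By the formulas of Euler and De Moivre, it consists of the functions $\psi\circ c$ with $\psi$ a real polynomial in two variables of degree at most $K$.

A set is \emph{basic semialgebraic} if it is the solution set of finitely many polynomial equations and non-strict polynomial inequalities.

\begin{definition}[{\cite[Definition~3.1]{A}}]
A finite union $\Fa$ of basic semialgebraic sets is an \emph{$\varepsilon$-close overapproximation} of $\Fo$ if
\[
\Fo\subseteq\Fa\subseteq\Fo+\{(0,0,z)\mid |z|\le\varepsilon\}.
\]
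\end{definition}

We restate Algorithm~1 of \cite{A}, with its steps grouped and its inner tolerance named $\delta$. In \cite{A} the value is $\delta=\varepsilon$. The intervals there are half-open, which by continuity makes no difference.

\begin{algorithm1}\label{alg:old}
The data are $0<\varepsilon<1$, $0<T<P$ and $\delta>0$.
\begin{description}
\item[Step 1:] Put $N:=\lceil-\ln\varepsilon/T\rceil$, $\bar T:=-\ln\varepsilon/N\le T$ and $\tau_l:=l\bar T$ for $0\le l\le N$. For $l<N$ put $I_l:=[\tau_l,\tau_{l+1}]$.
\item[Step 2:] For each $l<N$ choose a $P$-periodic $C^1$ function $\phi_l$ equal to $e^{-\tau}$ on $I_l$. Find a partial sum $\psi_l\circ c$ of its Fourier series such that
\begin{equation}\label{eq:tol}
|\psi_l(c(\tau))-e^{-\tau}|\le\delta\qquad\text{for all }\tau\in I_l .
\end{equation}
\item[Step 3:] With $(C_l,S_l):=c(\tau_l)$, put for $l<N$
\begin{gather*}
\chi_l(u,v):=(S_l-S_{l+1})u+(C_{l+1}-C_l)v+S_{l+1}C_l-C_{l+1}S_l,\\
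\F_l:=\{(u,v,\lambda)\mid u^2+v^2=1,\ \chi_l(u,v)\le0,\ -\delta\le\lambda-\psi_l(u,v)\le\delta\}.
\end{gather*}
Put $\F_N:=\{(u,v,\lambda)\mid u^2+v^2=1,\ 0\le\lambda\le\varepsilon\}$ and return $\Fa:=\bigcup_{l=0}^N\F_l$.
\end{description}
\end{algorithm1}

\subsection{The inner tolerance}

Theorem~3.2 of \cite{A} asserts that the output is $\varepsilon$-close for all $\varepsilon$ and $T$. However, the error in \eqref{eq:tol} and the half-width of the band in Step~3 add up, so the value $\delta=\varepsilon$ is too large. The next proposition explains why we take $\delta=\varepsilon/2$. It is not used afterwards.

\begin{proposition}
If $\delta=\varepsilon$ and $3\varepsilon<1-e^{-P}$, then no output of Algorithm~\ref{alg:old} is $\varepsilon$-close.
\end{proposition}

\begin{proof}
The functions $\psi_0\circ c$ and $e^{-\tau}$ are analytic and only one is periodic, so they agree on no interval. Hence there is a small $\tau\in(0,\bar T)$ with $\psi_0(c(\tau))\ne e^{-\tau}$ and $e^{-\tau}-e^{-\tau-P}>3\varepsilon$. One of the numbers $\lambda=\psi_0(c(\tau))\pm\varepsilon$ satisfies $\varepsilon<|\lambda-e^{-\tau}|\le2\varepsilon$, and $(c(\tau),\lambda)\in\F_0$ by \eqref{eq:chord} below. The points of $\Fo$ above $c(\tau)$ have heights $e^{-\tau-kP}$, $k=0,1,\dots$, and each of these differs from $\lambda$ by more than $\varepsilon$.
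\end{proof}

\section{Main result: the filter construction}\label{sec:main}

\subsection{The exponential as a steady-state response}

For $0<h<P$ let
\[
w(\tau):=\frac{1-\cos\theta(\tau-h/2)}{1-\cos(\theta h/2)}\ge0 .
\]
Since $0<\theta h/2<\pi$, we have $w\le1$ on $[0,h]$ and $w>1$ on $(h-P,0)$. For an integer $K\ge1$, the steady-state response of $\dot x+x=w^K$ is
\begin{equation}\label{eq:x}
x_K(\tau):=\int_0^\infty e^{-s}w(\tau-s)^K\,ds=\int_{-\infty}^{\tau}e^{s-\tau}w(s)^K\,ds .
\end{equation}
Put $M_K:=x_K(0)>0$ and $f_K:=x_K/M_K$.

\begin{lemma}\label{lem}
We have $f_K\in\Tr_K$, $M_K\to\infty$ as $K\to\infty$, and
\[
0\le f_K(\tau)-e^{-\tau}\le 1/M_K\qquad\text{for all }\tau\in[0,h].
\]
\end{lemma}

\begin{proof}
The function $w(\tau-s)$ is affine in $c(\tau)$, with coefficients bounded in $s$. Expanding the power in the first integral of \eqref{eq:x} gives $f_K\in\Tr_K$. Since $w>1$ on $(h-P,0)$, the number $M_K=\int_{-\infty}^0e^sw(s)^K\,ds$ tends to infinity. Splitting the second integral of \eqref{eq:x} at $0$ gives
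\begin{equation}\label{eq:key}
f_K(\tau)-e^{-\tau}=\frac1{M_K}\int_0^\tau e^{s-\tau}w(s)^K\,ds .
\end{equation}
For $\tau\in[0,h]$ the last integral lies in $[0,1]$, because $0\le w\le1$ on $[0,h]$.
\end{proof}

\subsection{The overapproximation}

The search in Step~2 can now be replaced by a formula.

\begin{algorithm1}\label{alg:new}
Keep Steps~1 and~3 of Algorithm~\ref{alg:old}. In place of Step~2, take $h:=\bar T$ and any $K$ with $M_K\ge1/\delta$, and choose polynomials $\psi_l$ of degree at most $K$ with
\[
\psi_l(c(\tau))=e^{-\tau_l}f_K(\tau-\tau_l),\qquad l=0,\dots,N-1 .
\]
\end{algorithm1}

\begin{theorem}\label{thm:new}
Let $\theta>0$, $0<\varepsilon<1$, $0<T<2\pi/\theta$ and $\delta>0$. Then Algorithm~\ref{alg:new} returns a $\max\{\varepsilon,2\delta\}$-close overapproximation of $\Fo$. For $\delta=\varepsilon/2$ it is $\varepsilon$-close.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem} a suitable $K$ exists, and \eqref{eq:tol} holds because $e^{-\tau_l}\le1$. No other property of the polynomials $\psi_l$ will be used. The sets $\F_l$ are basic semialgebraic by definition.

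Let $l<N$ and $\eta:=\theta\bar T/2\in(0,\pi)$. The addition formulas give
\begin{equation}\label{eq:chord}
\chi_l(c(\tau))=2\sin\eta\,\bigl[\cos\eta-\cos\bigl(\theta(\tau-\tau_l)-\eta\bigr)\bigr],
\end{equation}
so $\chi_l\le0$ cuts exactly the arc $c(I_l)$ out of the unit circle. Thus
\[
\F_l=\{(c(\tau),\lambda)\mid\tau\in I_l,\ |\lambda-\psi_l(c(\tau))|\le\delta\}.
\]
By \eqref{eq:tol}, the value $\lambda=e^{-\tau}$ is allowed here, and every allowed $\lambda$ is within $2\delta$ of it. Likewise,
\[
\F_N=\{(c(\tau),\lambda)\mid\tau\ge\tau_N,\ 0\le\lambda\le\varepsilon\}.
\]
As $e^{-\tau_N}=\varepsilon$, the value $\lambda=e^{-\tau}$ is again allowed, and every allowed $\lambda$ is within $\varepsilon$ of it. These ranges of $\tau$ cover $[0,\infty)$, which proves both inclusions.
\end{proof}

\subsection{Arbitrary periodic extensions}

Theorem~\ref{thm:new} delivers the enclosure sought in \cite{A}, with the same partition, the same number of sets and the same form of constraints. Algorithm~\ref{alg:old} also lets the user choose the functions $\phi_l$. The identity \eqref{eq:key} covers every such choice.

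\begin{theorem}[{\cite[Theorem~3.2]{A}}, with corrected tolerance]\label{thm:old}
Let $\theta,\varepsilon,T,\delta$ be as in Theorem~\ref{thm:new}. Functions $\phi_l$ as in Step~2 exist, and for every choice of them all Fourier partial sums of sufficiently high degree satisfy \eqref{eq:tol}. Every output of Algorithm~\ref{alg:old} is a $\max\{\varepsilon,2\delta\}$-close overapproximation of $\Fo$. Thus it is $\varepsilon$-close for $\delta=\varepsilon/2$, and $2\varepsilon$-close for $\delta=\varepsilon$.
\end{theorem}

\begin{proof}
Closeness follows from \eqref{eq:tol} as above. To obtain one $\phi_l$, fill the gap $[\tau_{l+1},\tau_l+P]$ with the cubic that has the required values and slopes at both ends.

Now let $\phi$ be any $P$-periodic $C^1$ function and put $g:=\phi+\phi'$. Write $\|\cdot\|$ for the norm of $L^2(0,P)$ and $\Pi_n$ for the $n$th Fourier partial sum, which is the orthogonal projection onto $\Tr_n$. Let $r:=\phi-\Pi_n\phi$. Integration by parts gives $(\Pi_n\phi)'=\Pi_n(\phi')$. Hence $\rho:=r+r'=g-\Pi_ng$ is orthogonal to $\Tr_n$, and $\|\rho\|\le\|g\|$. For any $h\in(0,P)$ and $n\ge K$,
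\[
(1-e^{-P})\,r(\tau)=\int_0^Pe^{-s}\rho(\tau-s)\,ds=\int_0^P\bigl(e^{-s}-f_K(s)\bigr)\rho(\tau-s)\,ds .
\]
The first equality integrates the $s$-derivative of $-e^{-s}r(\tau-s)$, and the second is orthogonality. On $[0,P]$, \eqref{eq:key} gives $0\le f_K(s)-e^{-s}\le e^Px_K(P)/M_K=e^P$. Lemma~\ref{lem} and the Cauchy--Schwarz inequality therefore yield
\[
(1-e^{-P})\,|r(\tau)|\le\|g\|\sqrt{P/M_K^2+(P-h)e^{2P}}\qquad(\tau\in\R,\ n\ge K).
\]
Taking $h$ close to $P$ and then $K$ large makes $|r|\le\delta$ everywhere.
\end{proof}

\begin{remark}
The following facts are not needed for the proofs. Write $\kappa:=\sin(\theta h/4)\in(0,1)$ and $\xi:=\theta(\tau-h/2)$, so that $w=\kappa^{-2}\sin^2(\xi/2)$.
\begin{itemize}
\item No integral has to be evaluated. The filter multiplies $e^{jk\xi}$ by $1/(1+jk\theta)$, where $j^2=-1$, so the binomial theorem gives
\begin{equation}\label{eq:closed}
x_K(\tau)=\frac1{(2\kappa)^{2K}}\sum_{k=-K}^K(-1)^k\binom{2K}{K+k}\frac{\cos k\xi+k\theta\sin k\xi}{1+k^2\theta^2}.
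\end{equation}
\item The degree can be bounded in advance. From $\sin(\pi s/P)\ge2s/P$ on $[0,P/2]$ we get
\[
M_K\ge e^{-P}\int_0^Pw(s)^K\,ds\ge\frac{Pe^{-P}}{(2K+1)\kappa^{2K}} .
\]
In Algorithm~\ref{alg:new} we have $\kappa\le\sin(\theta T/4)<1$. For fixed $\theta$ and $T$, and $\delta=\varepsilon/2$, a degree $K=O(\ln(1/\varepsilon))$ therefore suffices as $\varepsilon\to0$.
\item Every output of Algorithm~\ref{alg:new} is a possible output of Algorithm~\ref{alg:old}. To see this, take any admissible $\phi_l$ and a smooth $P$-periodic $b\ge0$ that vanishes on $I_l$ but not identically. The linear map $p\mapsto\Pi_K(bp)$ on $\Tr_K$ is injective, since $\Pi_K(bp)=0$ forces $\int_0^Pbp^2=0$. It is therefore onto, and some admissible extension $\phi_l+bp$ has the partial sum $\psi_l\circ c$.
\end{itemize}
\end{remark}

\section{Consequence for control design}\label{sec:design}

The closed-loop signals treated in \cite{A} are finite sums
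\[
y(t)=\sum_i\operatorname{Re}\bigl(\gamma_i\,e^{-(\alpha_i+j\beta_i)t}\bigr),
\]
where the $\alpha_i,\beta_i\ge0$ are rational and the $\gamma_i$ depend affinely on the Youla--Ku\v{c}era parameter. Choose $m,\theta>0$ so that all $m\alpha_i$ and $m\beta_i/\theta$ are integers. Then $y(m\tau)=Y(c(\tau),e^{-\tau})$ for the real polynomial
\[
Y(u,v,\lambda):=\sum_i\operatorname{Re}\bigl(\gamma_i(u-jv)^{m\beta_i/\theta}\bigr)\lambda^{m\alpha_i},
\]
which is the representation in \cite[Theorem~3.1]{A}. For a fixed controller, let $L$ be the maximum of $|\partial Y/\partial\lambda|$ over $u^2+v^2=1$, $-1\le\lambda\le2$. With $\delta=\varepsilon/2$, either theorem above and the mean value theorem give
\[
\sup_{t\ge0}y(t)\le\sup_{\Fa}Y\le\sup_{t\ge0}y(t)+L\varepsilon ,
\]
and likewise for $-y$. So a bound imposed on $\Fa$ holds for the true signal, and a controller that meets the true bound with margin $L\varepsilon$ remains feasible. The passage from constraints on the sets $\F_l$ to LMIs is unchanged from \cite{A}.

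\section{Numerical example}\label{sec:example}

Take the data used in \cite{A}: $\theta=1$, $\varepsilon=e^{-3\pi/2}$ and $T=3\pi/4$. Then $N=2$ and $h=3\pi/4$. With $\delta=\varepsilon/2$, Algorithm~\ref{alg:new} requires $M_K\ge2/\varepsilon\approx222.6$. Evaluating \eqref{eq:closed} at $\tau=0$ gives
\[
M_5\approx92.8,\qquad M_6\approx268.5 .
\]
Hence $\psi_0(c(\tau))=f_6(\tau)$ and $\psi_1(c(\tau))=e^{-3\pi/4}f_6(\tau-3\pi/4)$ define an $\varepsilon$-close overapproximation by three sets. The single number $M_6$ certifies the error on both intervals. We do not claim that the degree is minimal; \cite{A} lists cubic polynomials for the looser tolerance $\delta=\varepsilon$.

\section{Conclusions}\label{sec:concl}

With its inner tolerance halved, the overapproximation theorem of \cite{A} follows from the variation-of-constants formula \eqref{eq:key} for a first-order filter. This formula gives the enclosing sets in closed form for all $0<\varepsilon<1$ and $0<T<2\pi/\theta$. Combined with orthogonality and the Cauchy--Schwarz inequality, it also justifies the original algorithm for every admissible periodic extension.

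\end{document}
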